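\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
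\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{A Short Proof of the Gap-Dependent Regret Bound for LSVI-UCB++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit gap-dependent regret in linear Markov decision processes. \citet{zhang2026} proved that LSVI-UCB++ has expected regret $O\big((d^2H^3/\dmin+d^6H^5)\log^3(1+dHK)\big)$ over $K$ episodes of length $H$, with $d$-dimensional features and minimum gap $\dmin$. We give a short proof of this theorem for the same algorithm and parameters, with the same lower-order term and logarithmic factor. A backward induction with two cases bounds the regret of each episode by a fixed multiple of its expected information gain. One application of the elliptical potential argument then sums over episodes. The proof uses no stopping times, no auxiliary covariance matrices, and no concentration beyond the confidence bounds of the algorithm. We also prove those confidence bounds, so the argument is self-contained.
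\end{abstract}

\section{Introduction}

Linear Markov decision processes (MDPs) are a basic model for reinforcement learning (RL) with large state spaces. For feature dimension $d$, horizon $H$ and $K$ episodes, \citet{jin2020} obtained regret $\tilde O(\sqrt{d^3H^4K})$ with the algorithm LSVI-UCB. \citet{he2023} added variance-weighted regression and rare policy updates. Their algorithm, LSVI-UCB++, attains the nearly minimax-optimal leading term $\tilde O(d\sqrt{H^3K})$.

Regret can be polylogarithmic in $K$ when every suboptimal action loses at least $\dmin>0$. \citet{he2021} proved the bound $\tilde O(d^3H^5/\dmin)$ for LSVI-UCB. The main theorem of \citet{zhang2026} is the bound $\tilde O(d^2H^3/\dmin+d^6H^5)$ for a slightly modified LSVI-UCB++. They also show that its leading term is tight for this algorithm up to logarithmic factors.

Their proof of the upper bound is the only one we know. It cuts each realized trajectory at its first suboptimal action and carries out the worst-case analysis on the resulting random suffixes. Concentration, the potential argument and the total variance bound all have to be rebuilt for this random index set. In linear bandits, by contrast, the gap is used in one line: the regret $r$ of a round satisfies $r\le r^2/\dmin$, and the squares are summed by a potential argument \citep{dani2008,abbasi2011}. This suggests a question:
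\begin{center}
\textit{Can the bound for LSVI-UCB++ also be proved one episode at a time?}
\end{center}

\textbf{Our contributions.} We show that it can.

(i) \textbf{A single-episode inequality.} Let $u$ be the elliptical norm of a feature and $\bar\sigma^{-2}$ its regression weight. Freeze the estimates of one episode and run its policy from any state and step. Let $U$, $S$ and $G$ be the expected sums of $u$, $\bar\sigma^2$ and $u^2/\bar\sigma^2$, and let $R$ be the regret from that state. With $\beta$ the confidence radius and $M=\tilde O(d^{9/2}H^4)$,
\[
R\lesssim\beta U,\qquad S\lesssim H^2+MU,\qquad U^2\le SG .
\]
If the first action is suboptimal, then $R\ge\dmin$, and these inequalities give $R\lesssim(\beta^2H^2/\dmin+\beta M)G$. If it is optimal, the same bound is inherited from the next step. The theorem follows because the gains $u^2/\bar\sigma^2$ sum to $\tilde O(dH)$ over the whole run. Table~\ref{tab} compares the two proofs.

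(ii) \textbf{A direct proof of the confidence bounds.} Both proofs start from confidence bounds for the regressions. \citet{zhang2026} carry them over from \citet{he2023}, whose weights are slightly different. Appendix~\ref{app:events} proves them for the weights actually used. That appendix does not involve the gap, and a reader who grants these bounds will find the entire regret analysis in Section~\ref{sec:proof}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{6.1cm}|p{5cm}|}
\hline
\textbf{Task} & \textbf{\citet{zhang2026}} & \textbf{This paper}\\ \hline
Using the gap & Stopping times and random suffixes (Lemmas G.1, G.3) & Two-case induction (Lemma~\ref{lem:key})\\ \hline
Summing bonuses & Surrogate covariances and weights on subsets of episodes (Lemma F.3) & The ordinary potential bound \eqref{eq:potential}\\ \hline
Summing variances & Two suffix error bounds and a self-bounding inequality (Lemmas F.4, F.5, G.2) & Telescoping within one episode (Lemma~\ref{lem:episode})\\ \hline
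Further concentration & Four martingale events (Lemma E.1(c)--(f)) & None\\ \hline
\end{tabular}
\caption{What each proof needs once the confidence bounds are available.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_{\bSigma}=(\mathbf x^\top\bSigma\mathbf x)^{1/2}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. Both $x\lesssim y$ and $x=O(y)$ mean $x\le Cy$ for a universal constant $C$, and $\tilde O$ also hides logarithms. Inequalities between functions are pointwise. Throughout,
\[
T=HK,\qquad \iota=\log(1+dT).
\]

\textbf{Episodic Markov decision processes.} The state space $\cS$ is measurable and the action set $\cA$ is finite. Step $h\in[H]$ has a known deterministic reward $r_h:\cS\times\cA\to[0,1]$ and an unknown kernel $\PP_h(\cdot\mid s,a)$. For bounded $f:\cS\to\R$, let $\PP_hf(s,a)$ and $\VV_hf(s,a)$ be the mean and variance of $f$ under this kernel. In episode $k$, an adversary chooses $s_1^k$. The learner then follows a deterministic policy $\pi^k$ and generates $s_1^k,a_1^k,\dots,s_{H+1}^k$.

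\textbf{Policy and value functions.} Every value function is zero at step $H+1$. The value of a deterministic policy $\pi$ and the optimal values satisfy
\[
V_h^\pi(s)=(r_h+\PP_hV^\pi_{h+1})(s,\pi_h(s)),\qquad Q_h^\star=r_h+\PP_hV_{h+1}^\star,\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).
\]
The regret is $\Reg(T)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k)$.

\textbf{Suboptimality gap.} Put $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The infimum of its positive values over all $(s,a,h)$ is denoted by $\dmin$ and is assumed positive.

\textbf{Linear Markov decision processes.} We use the normalization of \citet{zhang2026}.
\begin{definition}
The MDP is linear if $\PP_h(\cdot\mid s,a)=\bphi(s,a)^\top\btheta_h(\cdot)$ for a known map $\bphi:\cS\times\cA\to\R^d$ and unknown $\R^d$-valued measures $\btheta_h$, where $\|\bphi\|_2\le1$ and $\|\btheta_h(B)\|_2\le\sqrt d$ for every measurable $B\subseteq\cS$.
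\end{definition}
As they observe, $\bphi^\top\btheta_h(\cS)=1$ forces $\|\bphi\|_2\ge d^{-1/2}$.

\section{Theoretical Guarantees}

\subsection{Algorithm Review}\label{sec:alg}

The following is Algorithm~1 of \citet{zhang2026} in operator notation. The algorithm evaluates its variance estimate $\bar\sigma_{k,h}^2$ only at the visited pair. We regard the same formula as a function on all of $\cS\times\cA$. This function is determined before episode $k$ starts.

\textbf{Regression.} With $x_h^i=(s_h^i,a_h^i)$, define
\begin{gather*}
\bSigma_{k,h}=\lambda\Ib_d+\sum_{i<k}\frac{\bphi(x_h^i)\bphi(x_h^i)^\top}{\bar\sigma_{i,h}^2(x_h^i)},\qquad u_{k,h}=\|\bphi\|_{\bSigma_{k,h}^{-1}},\\
\wb_{k,h}(f)=\bSigma_{k,h}^{-1}\sum_{i<k}\frac{\bphi(x_h^i)f(s_{h+1}^i)}{\bar\sigma_{i,h}^2(x_h^i)},\qquad \hP_{k,h}f=\bphi^\top\wb_{k,h}(f).
\end{gather*}

\textbf{Value estimates.} Initially $Q_{0,h}=H$ and $\check Q_{0,h}=0$. Episode $k$ is an \emph{update} if $\det\bSigma_{k,h}\ge2\det\bSigma_{j,h}$ for some $h$, where $j$ is the previous update, or $j=0$ if there is none. At an update, for $h=H,\dots,1$,
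\begin{align*}
Q_{k,h}&=\min\{r_h+\hP_{k,h}V_{k,h+1}+\beta u_{k,h},\ Q_{k-1,h}\},& V_{k,h}&=\max_aQ_{k,h}(\cdot,a),\\
\check Q_{k,h}&=\max\{r_h+\hP_{k,h}\check V_{k,h+1}-\bar\beta u_{k,h},\ \check Q_{k-1,h}\},& \check V_{k,h}&=\max_a\check Q_{k,h}(\cdot,a).
\end{align*}
In other episodes these four functions are unchanged. The policy $\pi_h^k$ is greedy for $Q_{k,h}$, with ties broken by index. We write $W_{k,h}=V_{k,h}-\check V_{k,h}$.

\textbf{Weights.} In every episode,
\begin{align*}
\bar\VV_{k,h}&=\big[\hP_{k,h}V_{k,h+1}^2\big]_{[0,H^2]}-\big[\hP_{k,h}V_{k,h+1}\big]_{[0,H]}^2,\\
E_{k,h}&=\min\{\tilde\beta u_{k,h},H^2\}+\min\{2H\bar\beta u_{k,h},H^2\},\\
D_{k,h}&=\min\{4d^3H^2(\hP_{k,h}W_{k,h+1}+2\bar\beta u_{k,h}),\ d^3H^3\},\\
\bar\sigma_{k,h}^2&=\max\{\bar\VV_{k,h}+E_{k,h}+D_{k,h}+H,\ H,\ 2d^3H^2u_{k,h}\}.
\end{align*}

\subsection{Gap-Dependent Regret Upper Bound}

With their confidence level $\delta=1/(19T)$ substituted, the parameters of \citet{zhang2026} take the form
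\begin{equation}\label{eq:radii}
\lambda=H^{-2},\qquad \beta=\Theta(\sqrt d\,\iota),\qquad \bar\beta=\Theta(d^{3/2}H\iota),\qquad \tilde\beta=\Theta(d^{3/2}H^2\iota),
\end{equation}
with any sufficiently large universal constants. In particular, $\sqrt d\le\beta\lesssim\bar\beta$, $\ \bar\beta\ge\max\{\sqrt d,\iota\}$ and $\tilde\beta\lesssim H\bar\beta$.

\begin{theorem}[Theorem 3.1 of \citealp{zhang2026}]\label{thm:main}
On every linear MDP, the algorithm of Section~\ref{sec:alg} with parameters \eqref{eq:radii} satisfies
\[
\EE[\Reg(T)]=O\Big(\frac{d^2H^3\iota^3}{\dmin}+d^6H^5\iota^3\Big).
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We start from the confidence bounds, which are proved in Appendix~\ref{app:events}.

\begin{lemma}\label{lem:conf}
There is an event $\cE$ of probability at least $1-1/T$ on which, for all $(k,h)\in[K]\times[H]$,
\begin{equation}\label{eq:conf}
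\begin{gathered}
|(\hP_{k,h}-\PP_h)V_{k,h+1}|\le\min\{\beta,\bar\beta/2\}\,u_{k,h},\\
|(\hP_{k,h}-\PP_h)\check V_{k,h+1}|\le\bar\beta u_{k,h}/2,\qquad
|(\hP_{k,h}-\PP_h)V_{k,h+1}^2|\le\tilde\beta u_{k,h},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:order}
0\le\check Q_{k,h}\le Q_h^\star\le Q_{k,h}\le H.
\end{equation}
\end{lemma}

Let $\EE^k_{h,s}$ denote expectation over a fresh trajectory $(s_t,a_t)_{t\ge h}$ of $\pi^k$ started at $s_h=s$, with all estimates of episode $k$ held fixed. Inside it, a function with step index $t$ is evaluated at $s_t$ or $(s_t,a_t)$. Define the information gain and its expected sum by
\[
g_{k,h}=\frac{u_{k,h}^2}{\bar\sigma_{k,h}^2},\qquad G_{k,h}(s)=\EE^k_{h,s}\sum_{t=h}^Hg_{k,t}.
\]
The key lemma is a deterministic consequence of \eqref{eq:conf} and \eqref{eq:order}.

\begin{lemma}\label{lem:key}
Let $\Gamma=C(\beta^2H^2/\dmin+d^3H^3\beta\bar\beta)$ for a large universal constant $C$. On $\cE$, for all $k$ and $h$,
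\[
V_h^\star-V_h^{\pi^k}\le\Gamma\,G_{k,h}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first recall the elliptical potential argument \citep{dani2008,abbasi2011}. Since $u_{k,h}\le H$ and $\bar\sigma_{k,h}^2\ge H^2u_{k,h}$, we have $g_{k,h}\le1/H$, and so $g_{k,h}\le2\log(1+g_{k,h})$. Moreover, $\det\bSigma_{k+1,h}=(1+g_{k,h}(x_h^k))\det\bSigma_{k,h}$, and $\bar\sigma^2_{k,h}\ge H$ gives $\bSigma_{K+1,h}\preceq\lambda(1+T)\Ib_d$. Thus, on every sample path,
\begin{equation}\label{eq:potential}
\sum_{k,h}g_{k,h}(x_h^k)\le2\sum_{h}\log\det(\bSigma_{K+1,h}/\lambda)\le2dH\iota .
\end{equation}
Given the history up to $s_1^k$, the mean of $\sum_hg_{k,h}(x_h^k)$ is $G_{k,1}(s_1^k)\ge0$. We use Lemma~\ref{lem:key} on $\cE$ and $\Reg(T)\le T$ off $\cE$ to get
\[
\EE[\Reg(T)]\le\Gamma\,\EE\sum_kG_{k,1}(s_1^k)+1\le2dH\iota\,\Gamma+1 .
\]
By \eqref{eq:radii}, $\Gamma\lesssim dH^2\iota^2/\dmin+d^5H^4\iota^2$, and the theorem follows.
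\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Work on $\cE$, fix an episode $k$, and drop $k$ from the notation. We record two one-step estimates.

\textbf{Bellman errors.} We claim that
\begin{equation}\label{eq:bellman}
Q_h\le r_h+\PP_hV_{h+1}+3\beta u_h,\qquad \check Q_h\ge r_h+\PP_h\check V_{h+1}-3\bar\beta u_h .
\end{equation}
Let $j\le k$ be the latest update, or $j=0$ if there is none. The eigenvalues of $\bSigma_{j,h}^{-1}\bSigma_{k,h}$ are at least $1$ and their product is below $2$. Hence $u_{j,h}\le\sqrt2\,u_h$. If $j\ge1$, the current value estimates are those of episode $j$, so the update rule and \eqref{eq:conf} at episode $j$ give \eqref{eq:bellman}. If $j=0$, then $u_h\ge H\|\bphi\|_2/\sqrt2\ge H/\sqrt{2d}$. Both $3\beta u_h$ and $3\bar\beta u_h$ then exceed $H$, and \eqref{eq:bellman} holds for the initial estimates.

\textbf{Weights.} Projecting an estimate onto an interval that contains its target cannot increase its error. So \eqref{eq:conf} and \eqref{eq:order} give $|\bar\VV_h-\VV_hV_{h+1}|\le E_h\lesssim H\bar\beta u_h$. They also give $W_{h+1}\ge0$ and $|(\hP_h-\PP_h)W_{h+1}|\le\bar\beta u_h$. Substituting in the definition of $\bar\sigma_h^2$ yields
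\begin{align}
\bar\sigma_h^2&\lesssim\VV_hV_{h+1}+d^3H^2(\PP_hW_{h+1}+\bar\beta u_h)+H,\label{eq:upper}\\
\bar\sigma_h^2&\ge\VV_hV_{h+1}+d^3H^2\min\{\PP_hW_{h+1}+\bar\beta u_h,\ H\}.\label{eq:lower}
\end{align}
The lower bound is needed only in Appendix~\ref{app:events}.

We now sum these estimates along the policy $\pi=\pi^k$. Put
\[
R_h=V_h^\star-V_h^\pi,\qquad U_h(s)=\EE_{h,s}\sum_{t=h}^Hu_t,\qquad S_h(s)=\EE_{h,s}\sum_{t=h}^H\bar\sigma_t^2 .
\]

\begin{lemma}\label{lem:episode}
For every $h$, we have $R_h\le3\beta U_h$ and $S_h\lesssim H^2+d^3H^3\bar\beta\,U_h$.
\end{lemma}

\begin{proof}
For $a=\pi_h(s)$ we have $V_h(s)=Q_h(s,a)$ and $\check V_h(s)\ge\check Q_h(s,a)$. At such pairs, \eqref{eq:bellman} gives
\[
V_h-V_h^\pi\le3\beta u_h+\PP_h(V_{h+1}-V_{h+1}^\pi),\qquad W_h\le3(\beta+\bar\beta)u_h+\PP_hW_{h+1}.
\]
Iterating gives $R_h\le V_h-V_h^\pi\le3\beta U_h$ and $W_h\le3(\beta+\bar\beta)U_h$. In particular, for each $t\ge h$,
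\[
\EE_{h,s}[\PP_tW_{t+1}]\lesssim\bar\beta\,\EE_{h,s}[U_{t+1}]\le\bar\beta\,U_h(s).
\]
For the variances, shift the index in the second moments, using $V_{H+1}=0$:
\[
\EE_{h,s}\sum_{t=h}^H\VV_tV_{t+1}\le\EE_{h,s}\sum_{t=h}^H\big(V_t^2-(\PP_tV_{t+1})^2\big)\le2H\,\EE_{h,s}\sum_{t=h}^H(1+3\beta u_t)\le2H^2+6H\beta\,U_h(s).
\]
The middle step uses $V_t-\PP_tV_{t+1}\le1+3\beta u_t$ from \eqref{eq:bellman} and $0\le V_t+\PP_tV_{t+1}\le2H$. Summing \eqref{eq:upper} over steps $h,\dots,H$ and inserting the last two displays proves the bound on $S_h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use backward induction on $h$, starting from $R_{H+1}=G_{H+1}=0$. Fix $s$ and let $a=\pi_h(s)$. The Bellman equations give
\[
R_h(s)=\Delta_h(s,a)+\PP_hR_{h+1}(s,a).
\]

\emph{Case 1: $\Delta_h(s,a)=0$.} By induction, $R_h(s)\le\Gamma\,\PP_hG_{h+1}(s,a)\le\Gamma\,G_h(s)$.

\emph{Case 2: $\Delta_h(s,a)\ge\dmin$.} Since $R_{h+1}\ge0$, we have $\dmin\le R_h(s)\le3\beta U_h(s)$. Hence $H^2\le3\beta H^2U_h(s)/\dmin$. By Cauchy--Schwarz and Lemma~\ref{lem:episode},
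\[
U_h(s)^2\le S_h(s)\,G_h(s)\lesssim\Big(\frac{\beta H^2}{\dmin}+d^3H^3\bar\beta\Big)U_h(s)\,G_h(s).
\]
Dividing by $U_h(s)>0$ and multiplying by $3\beta$ gives $R_h(s)\le\Gamma\,G_h(s)$. This case does not use the induction hypothesis, so one constant $C$ serves for all $h$.
\end{proof}

\begin{remark}
The bound of Theorem~\ref{thm:main} also holds for $\Reg(T)$ itself with probability at least $1-2/T$. Indeed, $X_k=\sum_hg_{k,h}(x_h^k)$ lies in $[0,1]$, where $e^{-x}\le1-x/2$. So $\exp\sum_k\big(G_{k,1}(s_1^k)/2-X_k\big)$ has mean at most $1$. Markov's inequality and \eqref{eq:potential} give $\sum_kG_{k,1}(s_1^k)\le4dH\iota+2\log T$ with probability at least $1-1/T$. Now apply Lemma~\ref{lem:key}.
\end{remark}

\section{Conclusion}

The gap-dependent bound for LSVI-UCB++ follows from comparing two value functions of the played policy, its regret and its information gain. The comparison needs checking only at states where the policy errs, and there it follows from Cauchy--Schwarz. We have not addressed the lower bounds of \citet{zhang2026}, or the factor $d$ between their general lower bound and the leading term of Theorem~\ref{thm:main}.

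\appendix
\bigskip
\noindent Appendix~\ref{app:related} records where the ingredients come from. Appendix~\ref{app:events} proves Lemma~\ref{lem:conf}.

\section{Related Work}\label{app:related}

\textbf{Near-Optimal RL.} Total variance bounds underlie the minimax analysis of \citet{azar2017}. Telescoping the squares of the optimistic values, as in Lemma~\ref{lem:episode}, is a device used by \citet{zhang2021}. The plan of Appendix~\ref{app:events} is that of \citet{he2023}: cover the value class as in \citet{jin2020}, keep the cover small through rare updates, and treat $V^\star$ and $V_k-V^\star$ separately using monotonicity. Lemma~\ref{lem:dev} is an elementary variant of known self-normalized Bernstein inequalities \citep{zhou2022,ziemann2025}. \citet{zhao2026} prove variance-dependent bounds for a variant of LSVI-UCB++, and they also obtain confidence bounds by a deterministic induction on a single event.

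\textbf{Gap-Dependent RL.} In tabular MDPs, \citet{simchowitz2019} bound the regret of one episode by an expected sum of clipped Bellman errors. \citet{dann2021} refine this using the first step with a positive gap, and \citet{chen2025} obtain bounds in terms of a conditional total variance. The closest work is \citet{zhang2026}, to whom the theorem is due. So is the insight, in linear MDPs, that the part of an episode after a mistake has variance of order $H^2$ and regret at least $\dmin$. Unrolling Case~1 of our induction leads to the same first mistake. Our simplification is to compare regret with information gain at each state before summing over episodes. Comparing the two round by round is familiar from information-ratio analyses of bandits \citep{russo2016,kirschner2018}.

\section{Probability Events}\label{app:events}

In this appendix, implied constants do not depend on the constants chosen in \eqref{eq:radii}.

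Fix a step $h$ and write $\bSigma_k=\bSigma_{k,h}$. Let $\bphi_i$, $u_i$, $\bar\sigma_i$, $\mathsf P_if$ and $\mathsf V_if$ be the values of $\bphi$, $u_{i,h}$, $\bar\sigma_{i,h}$, $\PP_hf$ and $\VV_hf$ at $x_h^i$. For measurable $f:\cS\to[0,H]$, put
\[
\Zb_k(f)=\sum_{i<k}\bar\sigma_i^{-2}\bphi_i\big(f(s_{h+1}^i)-\mathsf P_if\big),\qquad N_k(f)=\|\Zb_k(f)\|_{\bSigma_k^{-1}}.
\]
We have $\PP_hf=\bphi^\top\btheta_f$, where $\btheta_f=\int_0^H\btheta_h(\{f>y\})\,dy$ has norm at most $H\sqrt d$. Since $\wb_{k,h}(f)-\btheta_f=\bSigma_k^{-1}(\Zb_k(f)-\lambda\btheta_f)$ and $\lambda=H^{-2}$,
\begin{equation}\label{eq:ridge}
|(\hP_{k,h}-\PP_h)f|\le\big(N_k(f)+\sqrt d\big)\,u_{k,h}.
\end{equation}
All the bounds we need on $N_k$ come from one lemma.

\begin{lemma}\label{lem:dev}
Fix $\ell\ge d\iota$ and $\kappa>0$ with $\rho:=\sqrt{\ell/\kappa}\le d^3H\iota$, and let $\epsilon=(dT)^{-5}$. Let $\cF$ be a deterministic class of measurable functions $\cS\to[0,H]$ with a sup-norm $\epsilon$-net of size $e^{O(\ell)}$. With probability at least $1-1/(3HT)$, the following holds for all $k\in[K]$ and $f\in\cF$. If each $i<k$ satisfies at least one of
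\[
\textup{(a)}\ \ H^2\le\kappa\bar\sigma_i^2,\qquad\qquad
\textup{(b)}\ \ \mathsf V_if\le\kappa\bar\sigma_i^2\ \text{ and }\ d^3H^2\iota\,u_i\le\bar\sigma_i^2,
\]
then $N_k(f)\lesssim\sqrt{\kappa\ell}$.
\end{lemma}

\begin{proof}
For $f\in\cF$ and $\|\vb\|_2\le B:=(dT)^4$, define
\[
z_i=\bar\sigma_i^{-2}\vb^\top\bphi_i,\qquad \psi_i=\log\mathsf P_ie^{z_i(f-\mathsf P_if)},\qquad M_k(\vb,f)=\vb^\top\Zb_k(f)-\sum_{i<k}\psi_i .
\]
For fixed $(\vb,f)$, the number $z_i$ is determined before $s_{h+1}^i$ is drawn, so $\EE e^{M_k(\vb,f)}=1$. Since $\bar\sigma_i^2\ge H$, moving $\vb$ and $f$ by at most $\epsilon$ changes each function $z_i(f-\mathsf P_if)$ by at most $3B\epsilon$ in sup norm. It therefore changes $M_k$ by at most $6KB\epsilon\le6$. The ball of radius $B$ has an $\epsilon$-net of size $e^{O(d\iota)}$. By Markov's inequality and a union bound over $k$ and the two nets, with the stated probability,
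\[
M_k(\vb,f)\lesssim\ell\qquad\text{for all }k\in[K],\ \|\vb\|_2\le B,\ f\in\cF .
\]

On this event, let $k$ and $f$ satisfy the hypothesis, with $N_k(f)>0$. Choose $\vb=\rho\,\bSigma_k^{-1}\Zb_k(f)/N_k(f)$. Then $\|\vb\|_{\bSigma_k}=\rho$, so $\|\vb\|_2\le\rho H\le B$. Also $|\vb^\top\bphi_i|\le\rho u_i$ for $i<k$, because $\bSigma_i\preceq\bSigma_k$. Under (a), Hoeffding's lemma gives $\psi_i\le z_i^2H^2/8$. Under (b), $|z_i|H\le1$, and the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\psi_i\le z_i^2\,\mathsf V_if$. In both cases $\psi_i\le\kappa\bar\sigma_i^2z_i^2$, so
\[
\sum_{i<k}\psi_i\le\kappa\|\vb\|_{\bSigma_k}^2=\ell .
\]
Hence $\rho N_k(f)=\vb^\top\Zb_k(f)\lesssim\ell$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
\textbf{The function class.} From one update to the next, $\prod_h\det\bSigma_{k,h}$ at least doubles. By the pathwise bound \eqref{eq:potential}, there are at most $2dH\iota$ updates. For $h<H$, consider the $[0,H]$-valued functions $q$ of either form
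\begin{align*}
q(s)&=\max_a\min\Big\{H,\ \min_{j\in[n]}\big(r_{h+1}+\wb_j^\top\bphi+\|\Ab_j\bphi\|_2\big)(s,a)\Big\},\\
q(s)&=\max_a\max\Big\{0,\ \max_{j\in[n]}\big(r_{h+1}+\wb_j^\top\bphi-\|\Ab_j\bphi\|_2\big)(s,a)\Big\},
\end{align*}
where $0\le n\le2dH\iota$ and all entries of $\wb_j\in\R^d$ and $\Ab_j\in\R^{d\times d}$ have magnitude at most $(2dT)^4$. Let $\cF_h$ consist of all the functions $q$, $q^2/H$ and $\max\{q-V_{h+1}^\star,0\}$. Each has $O(d^3H\iota)$ parameters, and changing every parameter by at most $\eta$ changes the function by $O(d\eta)$. So $\cF_h$ has an $\epsilon$-net of size $\exp O(d^3H\iota^2)$.

For each $h<H$, apply Lemma~\ref{lem:dev} three times:
\[
\begin{array}{c|ccc|c}
 &\cF&\ell&\kappa&\sqrt{\kappa\ell}\\ \hline
\text{I}&\cF_h&d^3H\iota^2&H&d^{3/2}H\iota\\
\text{II}&\cF_h&d^3H\iota^2&1/(d^3H)&\iota\\
\text{III}&\{V_{h+1}^\star\}&d\iota&2&\sqrt{2d\iota}
\end{array}
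\]
Each row has $\rho\le d^3H\iota$. Let $\cE$ be the intersection of these events. It has probability at least $1-1/T$.

On $\cE$ we prove \eqref{eq:conf} and \eqref{eq:order} by induction over $(k,h)$, with $k$ increasing and, for each $k$, with $h$ decreasing. For $h=H$ the regression targets vanish and \eqref{eq:conf} is trivial. In the next three steps, let $h<H$, and omit the step index $h+1$ from $V_i$, $\check V_i$, $W_i$ and $V^\star$.

\textbf{Membership.} At each update $j\le k$, the targets $V_{j,h+2}$ and $\check V_{j,h+2}$ take values in $[0,H]$ by induction. Their regression vectors therefore have norm at most $K/\lambda\le T^2$. Also $u_{j,h+1}\ge(dK)^{-1/2}$, since $\bSigma_{j,h+1}\preceq K\Ib_d$. Thus a radius of $(2dT)^3$ or more leaves the corresponding estimate at its initial value, and we may cap $\beta$ and $\bar\beta$ at $(2dT)^3$ in the update rule without changing its result. Take $\Ab_j$ to be the capped radius times $\bSigma_{j,h+1}^{-1/2}$. Together with \eqref{eq:order} at $(k,h+1)$, this shows that $V_k$, $\check V_k$, $V_k^2/H$ and $V_k-V^\star$ belong to $\cF_h$.

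\textbf{The radii $\bar\beta$ and $\tilde\beta$.} In row I, condition (a) always holds because $\bar\sigma_i^2\ge H$. Hence $N_k(f)\lesssim d^{3/2}H\iota$ for $f=V_k,\check V_k,V_k^2/H$. By \eqref{eq:ridge}, the bounds in \eqref{eq:conf} that involve $\bar\beta$ and $\tilde\beta$ hold when the constants in \eqref{eq:radii} are large enough.

\textbf{The radius $\beta$.} Let $i<k$. The derivation of \eqref{eq:lower} for episode $i$ used only \eqref{eq:conf} at $(i,h)$ and \eqref{eq:order} at $(i,h+1)$. Both are known by induction, so
\[
\bar\sigma_i^2\ge\mathsf V_iV_i+d^3H^2\min\{\mathsf P_iW_i+\bar\beta u_i,\ H\}.
\]
If the minimum equals $H$, then (a) holds in rows II and III. Otherwise $\bar\sigma_i^2\ge d^3H^2\iota\,u_i$, since $\bar\beta\ge\iota$. The optimistic estimates are nonincreasing in the episode, so $0\le V_k-V^\star\le V_i-V^\star\le W_i\le H$. In this second case, therefore,
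\begin{gather*}
\mathsf V_i(V_k-V^\star)\le H\,\mathsf P_iW_i\le\frac{\bar\sigma_i^2}{d^3H},\\
\mathsf V_iV^\star\le2\,\mathsf V_iV_i+2\,\mathsf V_i(V_i-V^\star)\le2\,\mathsf V_iV_i+2H\,\mathsf P_iW_i\le2\bar\sigma_i^2 .
\end{gather*}
So (b) holds for $V_k-V^\star$ in row II and for $V^\star$ in row III. Every $i<k$ falls in one of the two cases, and we conclude that
\[
N_k(V_k)\le N_k(V_k-V^\star)+N_k(V^\star)\lesssim\iota+\sqrt{d\iota}\lesssim\sqrt d\,\iota .
\]
With \eqref{eq:ridge} and \eqref{eq:radii}, this completes \eqref{eq:conf} at $(k,h)$.

\textbf{Optimism and pessimism.} For any $h\le H$, \eqref{eq:conf} at $(k,h)$ and $\check V_{k,h+1}\le V^\star_{h+1}\le V_{k,h+1}$ give
\[
r_h+\hP_{k,h}\check V_{k,h+1}-\bar\beta u_{k,h}\le Q_h^\star\le r_h+\hP_{k,h}V_{k,h+1}+\beta u_{k,h}.
\]
The previous estimates satisfy $0\le\check Q_{k-1,h}\le Q_h^\star\le Q_{k-1,h}\le H$. So \eqref{eq:order} holds at $(k,h)$, whether or not episode $k$ is an update. This closes the induction.
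\end{proof}

\end{document}
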